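# Sharp settling-time exponents for noninvasive periodic control of unknown fractional-order systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how fast a controller can make an unknown fractional-order system nearly periodic with a nearly vanishing input. The plant is a chain of $n\ge2$ Caputo integrators of order $0<\alpha<1$. Its unknown time-periodic drift has $r$ bounded derivatives and an unstable periodic orbit of known period in a given cube. The controller is any deterministic causal law that measures the state exactly and respects fixed bounds on the input and the state. All these bounds are assumed sufficiently large.

We prove that the best worst-case time needed to keep both the input and the delayed error below $\varepsilon$ has order $\varepsilon^{-1/\alpha}+\varepsilon^{-\gamma/r}$, with an explicit exponent $\gamma=\gamma(n,\alpha)$. The lower and upper bounds agree up to constants if $\alpha\ge1/2$ or $n=2$, and up to a power of $\log(1/\varepsilon)$ otherwise. For two-state plants with $r=1$, the exponent is $\max(1/\alpha,1+\alpha)$, which is smallest at $\alpha=(\sqrt5-1)/2$.

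## 1. Introduction

Fractional-order (FO) differential equations describe systems with long memory. A common way to regularize their motion is to hold them on an unstable periodic orbit (UPO). Because the orbit is a natural motion of the plant, the input can eventually be small. Such control is called noninvasive.

Pyragas introduced delayed feedback for this purpose [1]. Gjurchinovski et al. applied it to FO chaotic systems [2], and Rahimi et al. used linear feedback [3]. Yaghooti et al. proposed an adaptive delayed feedback for FO integrator chains with unknown parameters, using no information about the orbit except its period [4]. They reported faster convergence in simulations and left input and state constraints for future work. For integer-order plants, Li and Dankowicz [5] and Rezaee and Renson [6] designed noninvasive adaptive controllers, whose reference must be adjusted until it matches an orbit.

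Several limitations are also known. Nakajima found a spectral obstruction to delayed feedback [7], and Bick et al. studied the speed limit of predictive feedback [8]. Cong et al. showed that nontrivial solutions of Lipschitz Caputo equations cannot approach an equilibrium at a power rate faster than $t^{-\alpha}$ [9]. Sikorski [10] and Hirsch et al. [11] bounded the number of function evaluations needed to find approximate zeros and fixed points.

These results leave two gaps. First, the control-theoretic limits concern particular schemes or equilibria, so a different controller might avoid them. Second, the complexity bounds allow evaluations at arbitrary points. A controller learns the drift only along its own trajectory, and how much a trajectory can visit depends on the fractional order.

This article closes both gaps for the chain structure of [4], with a drift known only through smoothness bounds and with input and state constraints. It proves three results.

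1. **Memory bound.** On one completely known plant, every admissible controller needs time of order $\varepsilon^{-1/\alpha}$.
2. **Search bound.** On unknown plants, every admissible deterministic controller needs worst-case time of order $\varepsilon^{-\gamma/r}$. For $\alpha\ge1/2$, we have $\gamma=n-1+\alpha$. The hard plants have the form $f_0+F^\top\theta$ used in [4], with a number of parameters that depends on $\varepsilon$.
3. **Matching design.** A controller tuned to $\varepsilon$ attains the sum of the two bounds, up to logarithms when $\alpha<1/2$. Computational cost is not counted.

Lowering $\alpha$ thus has two opposite effects. Trajectories become rougher and explore faster, but the plant forgets more slowly. To our knowledge, no minimax settling time was known for this problem. We do not require the plants to be chaotic.

Several techniques are borrowed. Hiding a solution where an algorithm has not looked is the adversary method of [10,11]. The number $n+1-\gamma$ has the form of the graph dimension of an anisotropic Gaussian process [12], and our random scan uses the classical second-moment method [13]. Tracking a reference chosen to make the input small is the idea of control-based continuation [14].

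Section 2 collects the tools and Section 3 formulates the problem. Section 4 proves the lower bounds and designs the controller. Section 5 evaluates the exponents, and Section 6 concludes.

## 2. Preliminaries

**Definition 1.** The fractional integral of order $\beta>0$ is
$$I^\beta v(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}v(s)\,ds .$$
A *chain trajectory* is a continuous $x:[0,\infty)\to\mathbb R^n$, together with a locally bounded measurable function $x_{n+1}$, such that $x_j=x_j(0)+I^\alpha x_{j+1}$ for $1\le j\le n$. This is the integral form of the Caputo equations $D^\alpha x_j=x_{j+1}$.

A trajectory *starts from rest* if $x(0)=0$. In that case
$$x_j=I^{\beta_j}x_{n+1},\qquad \beta_j=(n+1-j)\alpha .$$

*Notation.* We write $\mathbb T=\mathbb R/\mathbb Z$ and $Q=[-1,1]^n$, and we use the maximum norm. The Fourier coefficients of a function $y$ on $\mathbb T$ are $\hat y(l)$. Complex powers are principal, and $z_l=(2\pi il)^\alpha$.

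The *graph* of $x$ is the set of points $(t\bmod1,x(t))$. A set is *$\delta$-dense* if every point of $\mathbb T\times Q$ lies within $\delta$ of it. The positive constants $c,C$ may depend on $n,\alpha$ and on the parameters $r,L,U$ of Section 3, but not on $\varepsilon$, $\delta$, the drift or the controller.

We use two classical facts.

**(F1)** For $\kappa>0$, the function $\kappa/(s^\alpha+\kappa)$ is the Laplace transform of a probability density. Its mass on $(t,\infty)$ is $E_\alpha(-\kappa t^\alpha)\le C/(1+\kappa t^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function [15,16].

**(F2)** For $\beta>0$, the numbers $(2\pi il)^{-\beta}$, $l\neq0$, are Fourier coefficients of an integrable function [17, Ch. XII]. Hence so is any finite linear combination of such sequences plus a summable sequence.

**Lemma 1.** *If a chain trajectory starts from rest and $|x_j|\le M$ for $1\le j\le n+1$, then*
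$$|x_j(t+s)-x_j(t)|\le CM\,s^{\min(1,\beta_j)},\qquad 1\le j\le n,\quad s,t\ge0 .$$

*Proof.* For $0<\beta\le1$, integrating the difference of the kernels gives
$$|I^\beta v(t+s)-I^\beta v(t)|\le 2\|v\|_\infty s^\beta/\Gamma(1+\beta).$$
This settles the case $\beta_j\le1$. Otherwise let $m$ be the least integer with $m\alpha\ge1$. Then $x_j'=I^{m\alpha-1}x_{j+m}$, where $0\le m\alpha-1<1$ and $I^0$ is the identity. On each unit interval, $x_j'$ has oscillation at most $CM$ and mean of size at most $2M$. Hence $|x_j'|\le CM$. ∎

The next lemma produces trajectories whose memory fades quickly. Put $K=n+2$.

**Lemma 2.** *There is a linear, causal, translation-invariant operator $J$, acting on functions $V\in C^K(\mathbb R)$ with $V$ and $V^{(K)}$ bounded, such that*
$$\|JV(t)\|\le C\sup_{0\le s\le2}|V^{(K)}(t-s)|+C\int_1^\infty s^{-3}|V(t-s)|\,ds. \tag{1}$$
*It has the following properties.*

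*(a) If $V=0$ on $(-\infty,0]$, then $JV$ is the chain trajectory from rest with $x_{n+1}=V^{(K)}$.*

*(b) For real $\omega$, $(Je^{i\omega\cdot})_j(t)=(i\omega)^{K-\beta_j}e^{i\omega t}$.*

*Proof.* Use a smooth cutoff to split the kernel $t^{\beta_j-1}/\Gamma(\beta_j)$ into $k_0+k_1$, with supports in $[0,2]$ and $[1,\infty)$. Define
$$(JV)_j=k_0*V^{(K)}+k_1^{(K)}*V .$$
Since $|k_1^{(K)}(t)|\le Ct^{-3}$, estimate (1) holds. Integration by parts gives (a). For $\operatorname{Re}s>0$, the Laplace transforms satisfy $s^K\mathcal Lk_0+\mathcal Lk_1^{(K)}=s^{K-\beta_j}$. Both sides are continuous up to the imaginary axis, which gives (b). ∎

For $\kappa\ge1$, define the linear feedback
$$\ell_\kappa(y)=\sum_{j=0}^{n-1}\binom nj\kappa^{n-j}y_{j+1}.$$

**Lemma 3.** *Let $y$ be a chain trajectory with $y_{n+1}=-\ell_\kappa(y)+w$.*

*(a) If $y(0)=0$, then $y_j=G_j^\kappa*w$ for $1\le j\le n+1$, where $G_j^\kappa$ is the measure with Laplace transform $s^{(j-1)\alpha}/(s^\alpha+\kappa)^n$. Its total variation is at most $2^n\kappa^{j-n-1}$. Its variation on $(t,\infty)$ is at most $C/(\kappa t^\alpha)$.*

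*(b) If $\kappa=1$ and $w=0$, then $|y_j(t)|\le C\|y(0)\|(1+t)^{-\alpha}$ for $1\le j\le n+1$.*

*Proof.* Put $\rho=\kappa/(s^\alpha+\kappa)$. The transfer function in (a) equals $\kappa^{j-n-1}\rho^{n+1-j}(1-\rho)^{j-1}$. By (F1), each $\rho^m$ with $0\le m\le n$ is the transform of a probability measure with tail at most $C/(1+\kappa t^\alpha)$. This proves (a).

In (b), the system matrix $A$ satisfies $(A+I)^n=0$. Therefore
$$\mathcal Ly=\sum_{m<n}(A+I)^my(0)\,\frac{\rho^m-\rho^{m+1}}s .$$
Each fraction is the transform of a difference of two such tails. ∎

The last lemma is a standard sampling inequality; compare [18].

**Lemma 4.** *Let the derivatives of order $r$ of $\varphi\in C^r(\mathbb T\times\mathbb R^n)$ be bounded by $2L$. If $Z$ is $\delta$-dense and $\delta$ is small, then*
$$\sup_{\mathbb T\times Q}|\varphi|\le2\sup_Z|\varphi|+C\delta^r .$$

*Proof.* Cover $\mathbb T\times Q$ by cubes of side $M\delta$ contained in it, where $M\ge2$. On the double of such a cube, $\varphi$ is within $C(M\delta)^r$ of a polynomial $\pi$ of degree less than $r$. Let $S$ be the maximum of $|\pi|$ on the cube. By equivalence of norms and scaling, $\pi$ has Lipschitz constant at most $CS/(M\delta)$ on the doubled cube. Fix $M\ge2C$. Then $|\pi|\ge S/2$ at a point of $Z$ within $\delta$ of the maximizer. ∎

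## 3. Problem Statement

Consider the plant
$$\begin{cases}D^\alpha x_j=x_{j+1},& j=1,\dots,n-1,\\ D^\alpha x_n=f(t,x)+d(t)+u(t),\end{cases}\qquad x(0)\in Q, \tag{2}$$
where $n\ge2$ and $0<\alpha<1$. The period and the input gain are taken equal to one. The disturbance $d$ is zero unless stated otherwise.

Fix an integer $r\ge1$. The class $\mathcal F$ consists of all $f\in C^r(\mathbb T\times\mathbb R^n)$ such that $f(t,0)$ and all partial derivatives of orders $1,\dots,r$ are bounded by $L$.

Caputo systems generally have no exactly periodic nonconstant solutions [19]. As in [20], periodic orbits are therefore understood as solutions of the steady-state, or Liouville–Weyl, equation.

**Definition 2.** A *periodic orbit* of $f$ is a continuous $p:\mathbb T\to\mathbb R^n$ such that, with $p_{n+1}(t)=f(t,p(t))$,
$$z_l\,\hat p_j(l)=\hat p_{j+1}(l),\qquad l\in\mathbb Z,\quad 1\le j\le n .$$
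It is *unstable* if its linearization has a solution $e^{\lambda t}Y(t)$ with growth rate $\lambda>0$. This means that $Y:\mathbb T\to\mathbb C^n$ is continuous and nonzero, and
$$(\lambda+2\pi il)^\alpha\hat Y_j(l)=\hat Y_{j+1}(l),\qquad Y_{n+1}=\nabla_xf(t,p)^\top Y .$$
The class $\mathcal F_*$ consists of those $f\in\mathcal F$ that have a UPO of minimal period one with values in $Q$.

**Definition 3.** A *controller* is a deterministic causal law, possibly set-valued,
$$u(t)\in\mathcal K\big(t,x|_{[0,t]},u|_{[0,t)}\big).$$
It is *admissible* if, for every $f\in\mathcal F$ and $x(0)\in Q$, closed-loop solutions exist, every solution on a compact interval extends to $[0,\infty)$, and every solution satisfies $\|x\|\le U$ and $|u|\le U$.

Adaptive, delayed and sliding mode laws are all allowed, provided they respect these constraints.

The *settling time* of a solution is the infimum of the times $\tau\ge1$ such that
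$$|u(t)|\le\varepsilon\quad\text{and}\quad\|x(t)-x(t-1)\|\le\varepsilon \tag{3}$$
for almost every $t\ge\tau$. The second inequality is a quantitative form of the objective in [4]. The first excludes periodic motions that are simply imposed by the input.

The *minimax settling time* $\tau(\varepsilon)$ is the infimum, over admissible controllers, of the supremum of the settling time over $f\in\mathcal F_*$, $x(0)\in Q$ and all solutions. The controller may depend on $n,\alpha,r,L,U$ and $\varepsilon$.

## 4. Settling-Time Analysis and Control Scheme Design

Let $\sigma_j=\alpha j(j+1)/2$, and let $k$ be the largest integer in $\{1,\dots,n\}$ with $\sigma_k\le1$. Define
$$H=\begin{cases}\min\{1,(k+1)\alpha\},&k<n,\\1,&k=n,\end{cases}\qquad\quad \gamma=n+1-k-\frac{1-\sigma_k}{H}. \tag{4}$$
Put $\nu=0$ if $\alpha\ge1/2$. If $\alpha<1/2$, put $\nu=1$ when $\sigma_k<1$ and $\nu=2n+2$ when $\sigma_k=1$.

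**Theorem 1.** *There are thresholds $L_0(n,\alpha,r)$ and $U_0(n,\alpha,r,L)$ such that, for $L\ge L_0$, $U\ge U_0$ and all small $\varepsilon$,*
$$c\left(\varepsilon^{-1/\alpha}+\varepsilon^{-\gamma/r}\right)\le\tau(\varepsilon)\le C\left(\varepsilon^{-1/\alpha}+\varepsilon^{-\gamma/r}\log^\nu\frac1\varepsilon\right).$$

**Remark 1.** The set $\mathbb T\times Q$ contains about $\delta^{-(n+1)}$ cells of side $\delta$. The proof shows that a constrained trajectory visits at most a fraction $C\delta^\gamma$ of them per period, and that this rate is essentially attainable. Accuracy $\varepsilon$ corresponds to $\delta\asymp\varepsilon^{1/r}$.

Theorem 1 follows from Theorems 2, 3 and 4 below. Throughout, $L\ge L_0$, $U\ge U_0$, and $\varepsilon$ is small.

### 4.1 The memory bound

**Theorem 2.** *There is one drift $f\in\mathcal F_*$, independent of $\varepsilon$, for which every solution from rest with $\|x\|\le U$ has settling time at least $c\varepsilon^{-1/\alpha}$.*

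*Proof.* Put $b=(2\pi)^{-n}/2$, and let
$$p_1=\tfrac12+b\cos2\pi t,\qquad p_{j+1}=b(2\pi)^{j\alpha}\cos\left(2\pi t+\tfrac{j\alpha\pi}2\right),\quad 1\le j\le n .$$
With $\vartheta(y)=y^2/(1+y^2)$, define
$$f(t,x)=p_{n+1}(t)+x_2-p_2(t)+\vartheta\big(x_1-p_1(t)\big).$$
Then $p$ is a periodic orbit in $Q$. It is unstable, with $\lambda=1$ and $Y=(1,\dots,1)$. Thus $f\in\mathcal F_*$ if $L_0$ is large.

Fix a smooth $\psi$ that is positive on $(1,4)$, zero elsewhere, and has integral one. Write $\langle y\rangle_W=\int\psi(s)y(Ws)\,ds$. Let $I_-$ denote right-sided fractional integration, and put $\psi_j=(-1)^nI_-^{n-j\alpha}\psi^{(n)}$. This function is smooth, vanishes for $s\ge4$, and satisfies $I_-^{j\alpha}\psi_j=\psi$. Since $x_1=I^{j\alpha}x_{j+1}$, Fubini's theorem gives
$$\langle x_{j+1}\rangle_W=W^{-j\alpha}\int_0^4\psi_j(s)x_1(Ws)\,ds,\qquad 1\le j\le n. \tag{5}$$
The same computation with $1=I^\alpha[s^{-\alpha}/\Gamma(1-\alpha)]$ shows that
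$$c_\alpha:=\int_0^4\psi_1(s)\,ds=\int\frac{\psi(s)s^{-\alpha}}{\Gamma(1-\alpha)}\,ds>0 .$$

Suppose that $|u|\le\varepsilon$ after time $\tau$, and put $\tau'=\max(\tau,1/\varepsilon)$. Average the last equation of (2). By (5), $\langle x_{n+1}\rangle_W=O(W^{-n\alpha})$, and the averages of $p_2$ and $p_{n+1}$ are $O(W^{-2})$. Hence
$$\langle\vartheta(x_1-p_1)\rangle_W+\langle x_2\rangle_W\le\varepsilon+CW^{-2\alpha},\qquad W\ge\tau'. \tag{6}$$

Since $|\langle x_2\rangle_W|\le CW^{-\alpha}$, the first term in (6) is at most $C\varepsilon^\alpha$. As $x_1$ is bounded, the mean of $|x_1-p_1|$ on $[2W,3W]$ is at most $C\varepsilon^{\alpha/2}$. Summing over $W=(3/2)^m\tau'$ gives
$$\int_0^t|x_1-p_1|\le C\tau'+C\varepsilon^{\alpha/2}t .$$

Now take $W=M\tau'$. The mean of $p_1$ is $1/2$, so (5) yields
$$W^\alpha\langle x_2\rangle_W=\tfrac12c_\alpha+O(1/M)+O(\varepsilon^{\alpha/2}).$$
For a large fixed $M$ and small $\varepsilon$, this is at least $c_\alpha/4$. Since $\vartheta\ge0$, inequality (6) gives $\varepsilon\ge c_\alpha W^{-\alpha}/8$. Thus $\tau'\ge c\varepsilon^{-1/\alpha}$. This exceeds $1/\varepsilon$ for small $\varepsilon$, so $\tau=\tau'$. ∎

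### 4.2 The search bound

**Theorem 3.** *There are a drift $f_0$ and a finite vector of functions $F$, depending on $\varepsilon$ but not on the controller, with the following property. For every admissible controller there is a coordinate vector $\theta$ such that $f_0+F^\top\theta$ belongs to $\mathcal F_*$ and has a closed-loop solution from rest with settling time at least $c\varepsilon^{-\gamma/r}$.*

*Proof.* We run the controller on a resonant plant that cannot be settled. We then insert a UPO by changing the drift only where the trajectory has not been.

**Step 1: the resonant plant.** Let $\Lambda=\{\pm1,\dots,\pm\lfloor n/2\rfloor\}$, with $0$ added if $n$ is odd. Define the real polynomial
$$P(z)=\prod_{l\in\Lambda}(z-z_l)=z^n+\sum_{j=0}^{n-1}a_jz^j$$
and the drift
$$f_0(t,x)=-\sum_{j=0}^{n-1}a_jx_{j+1}+\eta\cos2\pi t,\qquad\eta=C_1\varepsilon .$$
The constant $C_1=C_1(n,\alpha)$ is chosen below. We have $f_0\in\mathcal F$ if $L_0\ge1+\max|a_j|$. Fix a closed-loop solution for $f_0$ from rest, and put $W=\varepsilon^{-\gamma/(2r)}$.

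We claim that (3) cannot hold almost everywhere on any interval of length $2W$. Let $w=\eta\cos2\pi t+u$, and extend $w$ and $x_1$ by zero to negative times. Put $e(t)=x_1(t)-x_1(t-1)$. Both $w$ and $e$ are bounded, and
$$\mathcal Lw=R\,\mathcal Le,\qquad R(s)=\frac{P(s^\alpha)}{1-e^{-s}} .$$
Since $P(z_1)=0$, the function $R$ is analytic on $|s-2\pi i|<2$.

Choose a Schwartz function $\varphi$ whose Fourier transform is supported in $[2\pi-1,2\pi+1]$ and equals one at $2\pi$. Multiplying this transform by $R(i\omega)$ defines another Schwartz function $\psi$. Then
$$\varphi*w=\psi*e. \tag{7}$$
To see this, apply the Fourier transform to $e^{-at}w$ and $e^{-at}e$, using $R(a+i\omega)$ in place of $R(i\omega)$. As $a\downarrow0$, the resulting filters converge to $\psi$ in the Schwartz space.

Suppose that (3) holds on an interval of length $2W$, and evaluate (7) at its midpoint. The convolution of $\varphi$ with $\cos2\pi t$ has modulus $1/2$. The tails of $\varphi$ and $\psi$ beyond distance $W$ contribute $o(\varepsilon)$. Therefore
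$$\eta/2\le(\|\varphi\|_{L^1}+\|\psi\|_{L^1})\varepsilon+o(\varepsilon).$$
The choice $C_1=4(\|\varphi\|_{L^1}+\|\psi\|_{L^1})$ makes this impossible and proves the claim.

**Step 2: the visited set.** Put $\delta=(M\varepsilon)^{1/r}$ and $N=c_1\delta^{-\gamma}$, where $M$ is a large constant and $c_1$ is a small one. Partition $\mathbb T\times\mathbb R^n$ into closed cubes of side $1/\lceil1/\delta\rceil$. Let $\Omega$ be the union of the cubes that meet the graph of $x$ over $[0,N]$.

Divide $[0,N]$ into intervals of length at most $h=\delta^{1/H}\le\delta$. By Lemma 1, on each interval the last $k$ coordinates of $x$ vary by at most $Ch^{k\alpha},\dots,Ch^{\alpha}$. Time and the other coordinates vary by at most $C\delta$. Thus the $3\delta$-neighborhood of $\Omega$ has volume at most
$$C\,\frac Nh\,h^{\sigma_k}\delta^{n+1-k}=CN\delta^\gamma=Cc_1. \tag{8}$$

**Step 3: a periodic curve that mostly avoids $\Omega$.** The vectors $(1,z_l,\dots,z_l^{n-1})$, $l\in\Lambda$, form a basis of $\mathbb C^n$. Let $E(t)$ be the matrix that multiplies the $l$th vector by $e^{2\pi ilt}$. It is real and periodic, and its determinant is one. The curves $E(t)\xi$, $\xi\in\mathbb R^n$, are the periodic orbits of the linear part of $f_0$.

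Fix a cube $\Xi$ about the origin on which $\|E(t)\xi\|\le1/2$. Fix also $0<\mu\le1/(2n)$, depending only on $n$ and $\alpha$. Put
$$\Delta_\xi(t)=\operatorname{dist}\big((t,E(t)\xi),\Omega\big).$$
The map $(t,\xi)\mapsto(t,E(t)\xi)$ preserves volume. By (8) and Fubini's theorem, if $c_1$ is small, then at least half of $\Xi$ consists of points with
$$\big|\{t\in\mathbb T:\Delta_\xi(t)\le3\delta\}\big|\le\mu .$$
Choose such a $\xi$ for which $E(t)\xi$ has a nonzero first harmonic. This last condition excludes only a null set.

The function $\Delta_\xi$ has a Lipschitz constant depending only on $n$ and $\alpha$. Mollify the indicator of $\{\Delta_\xi>5\delta/2\}$ at scale $c\delta$. This gives a smooth $\chi:\mathbb T\to[0,1]$ with
$$\chi=0\ \text{ where }\Delta_\xi\le2\delta,\qquad\int_{\mathbb T}(1-\chi)\le\mu,\qquad|\chi^{(m)}|\le C_m\delta^{-m}.$$

Let $\Pi$ be the Fourier projection onto the frequencies in $\Lambda$. Since $\|\Pi y\|_\infty\le n\|y\|_{L^1}$, the map $v\mapsto\Pi(\chi v)$ differs from the identity on the range of $\Pi$ by at most $1/2$ in norm. It is therefore invertible, with inverse of norm at most two.

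**Step 4: insertion of an orbit.** Choose the real function $v$ in the range of $\Pi$ with $\Pi(\chi v)=\cos2\pi t$. Then
$$g=\eta(\cos2\pi t-\chi v)$$
satisfies $\Pi g=0$ and $|g|\le3\eta$.

Define $\varrho=(\varrho_1,\dots,\varrho_n)$ by $\hat\varrho_j(l)=z_l^{j-1}/P(z_l)$ for $l\notin\Lambda$, and $\hat\varrho_j(l)=0$ for $l\in\Lambda$. Expansion in powers of $1/z_l$ and (F2) show that $\varrho$ is integrable. Put
$$p(t)=E(t)\xi+(\varrho*g)(t).$$
For large $M$, we have $\|\varrho*g\|_\infty\le C\eta\le\delta/4$. Thus $p$ is smooth, lies in $Q$, and has minimal period one. Moreover,
$$\hat p_j(l)=z_l^{j-1}\hat p_1(l),\qquad P(z_l)\hat p_1(l)=\hat g(l)\quad\text{for all }l. \tag{9}$$

Let $\zeta:\mathbb R^n\to[0,1]$ be smooth, equal to one for $\|x\|\le1/2$, and zero for $\|x\|\ge1$. For a smooth $b:\mathbb T\to\mathbb R^n$, define
$$f(t,x)=f_0(t,x)+\chi(t)\,\zeta\!\left(\frac{x-E(t)\xi}{\delta}\right)\Big[-\eta v(t)+b(t)^\top\big(x-p(t)\big)\Big]. \tag{10}$$
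Then $f=f_0$ on $\Omega$. By (9), $p$ is a periodic orbit of $f$ for every $b$.

The term containing $v$ has $C^r$ norm at most $C\eta\delta^{-r}=CC_1/M$. We fix $M$ so that this is at most $1/2$.

**Step 5: instability.** Keep $\varepsilon$ and $\chi$ fixed. For small $\lambda>0$, write $z_{l,\lambda}=(\lambda+2\pi il)^\alpha$. Choose $v_\lambda$ in the range of $\Pi$ with
$$\Pi(\chi v_\lambda)=P(z_{1,\lambda})e^{2\pi it}.$$
Then $v_\lambda\to0$ as $\lambda\to0$.

Set $\hat Y_1(1)=1$, and $\hat Y_1(l)=0$ for the other $l\in\Lambda$. For $l\notin\Lambda$, set
$$\hat Y_1(l)=\widehat{\chi v_\lambda}(l)/P(z_{l,\lambda}).$$
These denominators are bounded away from zero, uniformly for small $\lambda$. Finally, put $\hat Y_j(l)=z_{l,\lambda}^{j-1}\hat Y_1(l)$ for $j\le n+1$. By construction,
$$Y_{n+1}+\sum_{j=0}^{n-1}a_jY_{j+1}=\chi v_\lambda, \tag{11}$$
and $Y_j\to z_1^{j-1}e^{2\pi it}$ in $C^\infty$ as $\lambda\to0$.

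Since $z_1$ is not real, $Y_1(t)$ and $Y_2(t)$ are linearly independent over $\mathbb R$ for small $\lambda$. Hence the equation $b_1Y_1+b_2Y_2=v_\lambda$ determines real smooth functions $b_1,b_2$, which tend to zero in $C^\infty$. Take $b=(b_1,b_2,0,\dots,0)$. Then (11) is the linearized equation of (10) along $p$, so $p$ is unstable. For small enough $\lambda$, we have $f\in\mathcal F_*$.

**Step 6: conclusion.** Since $f=f_0$ on $\Omega$, the solution fixed in Step 1 is also a closed-loop solution for $f$ on $[0,N]$. By admissibility it extends to $[0,\infty)$. By Step 1, its settling time is at least $N-2W\ge c\varepsilon^{-\gamma/r}$.

The construction of $f$ depends on the controller only through $\Omega$. Because $\|x\|\le U$, there are finitely many possible sets $\Omega$. Choose one $f$ for each, and let the differences $f-f_0$ be the entries of $F$. ∎

**Remark 2.** For $r=1$, the hidden orbit can be given growth rate $\lambda=1$. In Step 5, take instead
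$$\hat Y_1(l)=P(1)\hat\chi(l)/P(z_{l,1})\quad\text{for all }l,\qquad b=(P(1)/Y_1,0,\dots,0).$$
By (F2), $1-Y_1$ is the convolution of $1-\chi$ with a fixed real integrable function. Thus $Y_1\ge1/2$ if $\mu$ is small, and $|Y_1'|\le C/\delta$. Equation (11) holds with right-hand side $P(1)\chi=\chi b^\top Y$. We also have $\|p'\|\le C$, and $\|x-p\|\le2\delta$ on the support of the perturbation in (10). Its $C^1$ norm is therefore bounded in terms of $n$ and $\alpha$, which a large $L_0$ allows.

One might prefer to measure the distance to a true orbit instead of using (3). The next result shows that this distance has no uniform rate at all.

**Corollary 1.** *There is $c_0>0$ with the following property. For every admissible controller and every $t_*>0$, some $f\in\mathcal F_*$ has a closed-loop solution from rest with $\|x(t_*)-q(t_*)\|\ge c_0$ for every periodic orbit $q:\mathbb T\to\mathbb R^n$ of $f$.*

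*Proof.* Use the preceding construction with $\varepsilon$ so small that $N\ge t_*$. Half of $\Xi$ is available in Step 3. For a small fixed $c_0$, we may therefore also require $\|E(t_*)\xi-x(t_*)\|\ge2c_0$. Choose $\lambda$ so small that $|f-f_0|\le3\eta$.

Let $q$ be a periodic orbit of $f$, and put $g_q=f(t,q)+\sum a_jq_{j+1}$. Then $|g_q|\le4\eta$ and $P(z_l)\hat q_1(l)=\hat g_q(l)$. Hence $\Pi g_q=0$ and $q=E(t)\xi'+\varrho*g_q$ for some $\xi'$.

Since $\Pi\cos2\pi t\ne0$, the graph of $q$ must meet the support of $f-f_0$. Thus $\|\xi'-\xi\|\le C\delta$, and $q$ stays within $C\delta$ of $E(t)\xi$. For small $\varepsilon$, we have $C\delta\le c_0$. ∎

### 4.3 A scanning trajectory

We now show that the volume bound (8) is essentially attained.

**Lemma 5.** *For small $\delta$, there is $V\in C^K(\mathbb R)$ supported in $[0,N]$, with*
$$|V|+|V^{(K)}|\le C,\qquad N\le C\delta^{-\gamma}\log^\nu(1/\delta),$$
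*such that the graph of $JV$ over $[0,N]$ is $C\delta$-dense.*

*Proof.* Let $\mathbf e(t)\in\mathbb R^{2n}$ have entries $\cos2\pi lt$ and $\sin2\pi lt$ for $1\le l\le n$. Define a periodic $n\times2n$ matrix by $B(t)\xi=J(\xi^\top\mathbf e)(t)$. By Lemma 2(b) and the Vandermonde determinant in $z_1,\dots,z_n$, it has rank $n$ for every $t$.

**Case 1: $\alpha\ge1/2$.** Here $\gamma=n-1+\alpha$. We add a fast oscillation to a slowly changing periodic motion.

Put $\omega=2\pi/\delta$ and $V_0=\omega^{-K}\sin\omega t$. The coordinates of $JV_0$ are sinusoids of period $\delta$. The last has amplitude $a=\omega^{-\alpha}$, and the others have amplitude at most $\omega^{-2\alpha}\le\delta$.

By compactness, there is $C_0$ such that each $B(t)$ has an $n\times n$ submatrix $B_S(t)$ with $\|B_S\|,\|B_S^{-1}\|\le C_0$. Here $S$ is a set of $n$ column indices. Let $\Sigma$ be the union, over all such index sets, of
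$$\{\xi\in\mathbb R^S:\ \|\xi\|\le2C_0,\ \ \xi_m\in(a/C_0)\mathbb Z\text{ for some }m\in S\}\subset\mathbb R^{2n}.$$

Let $(t,y)\in\mathbb T\times Q$. As $s$ runs through $[-a,a]$, the vector $B_S(t)^{-1}\big(y-(0,\dots,0,s)\big)$ has norm at most $2C_0$. One of its coordinates sweeps an interval of length at least $2a/C_0$. Therefore
$$y=B(t)\xi+(0,\dots,0,s)\quad\text{for some }\xi\in\Sigma,\ |s|\le a. \tag{12}$$

The set $\Sigma$ is a union of $O(\delta^{-\alpha})$ bounded cubes of dimension $n-1$. So there is a bounded walk from $0$ to $0$, with $O(\delta^{-(n-1+\alpha)})$ steps of length at most $\delta$, that passes within $\delta$ of every point of $\Sigma$. Take one step per period and interpolate smoothly. This gives a path $\xi(t)$ whose derivatives of orders $1,\dots,K$ are $O(\delta)$.

Let $\xi_0(t)$ rise from zero to one before the walk and return to zero afterwards, with the same derivative bounds. This takes $O(1/\delta)$ additional periods. Define
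$$V(t)=\xi(t)^\top\mathbf e(t)+\xi_0(t)V_0(t).$$

Compare $V$ with the function obtained by freezing $\xi$ and $\xi_0$ at time $t$. At time $t-s$, the difference and its $K$th derivative are $O(\delta(1+s))$. Hence (1) gives
$$JV(t)=B(t)\xi(t)+\xi_0(t)JV_0(t)+O(\delta).$$
The last coordinate of $JV_0$ takes every value in $[-a,a]$ during any interval of length $\delta$. Together with (12), this proves $C\delta$-density.

**Case 2: $\alpha<1/2$.** We use random oscillations at all scales.

Call a coordinate $j$ *rough* if $\beta_j<1$. For $\phi\in C_c^\infty(0,1)$ and $t>1$, a rough coordinate of $J\phi$ is
$$(J\phi)_j(t)=\frac1{\Gamma(\beta_j-K)}\int_0^1(t-s)^{\beta_j-1-K}\phi(s)\,ds .$$
The prefactors are nonzero and the exponents are distinct, so these functionals of $\phi$ are linearly independent. By compactness, there is a finite vector $\Phi$ of functions in $C_c^\infty(0,1)$ such that the rough rows of the matrix $J\Phi(t)$ are independent for every $t\in[2,3]$.

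Put $h=\delta^{1/H}$ and $A_m=(1+|\log_2(2^mh)|)^{-2}$, so that $\sum_mA_m\le4$. For an integer $q$, let $\chi$ be a smooth cutoff supported in $[0,q]$ and equal to one on $[1,q-1]$. A *block* is the random function
$$R\chi(t)\,\xi^\top\mathbf e(t)+\sum_{m\ge0}A_m2^{-mK}\sum_{0\le l<q2^m}(\xi^{m,l})^\top\Phi(2^mt-l). \tag{13}$$
All the vectors $\xi$ and $\xi^{m,l}$ are independent and uniform in Euclidean unit balls. For each $m$ the supports are disjoint. The double sum therefore has $C^K$ norm bounded independently of $\delta$, $q$ and $R$.

Let $V$ be a concatenation of independent blocks. Fix a target $(t_*,y)\in[0,1)\times Q$. Consider one block, measure time from its start, and condition on all earlier blocks. Define
$$\mathcal I=q-3+[t_*,t_*+\delta],\qquad\mathcal E_t=\{\|JV(t)-y\|\le\delta\},\qquad Z=\int_{\mathcal I}\mathbf 1_{\mathcal E_t}\,dt .$$

*First moment.* For $t\in\mathcal I$, estimate (1) shows that the first term of (13) contributes $R(B(t)+O(q^{-2}))\xi$ to $JV(t)$. For large $q$, this vector has a density bounded below on a ball of radius $cR$ about the origin. The double sum contributes $O(1)$, and the earlier blocks contribute $O((1+R)q^{-2})$. Fix $R$ large, and then $q$ large. Conditioning on all variables except $\xi$ gives $\mathbb P(\mathcal E_t)\ge c\delta^n$. Thus
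$$\mathbb EZ\ge c\delta^{n+1}. \tag{14}$$

*Second moment.* Let $t-s$ and $t$ belong to $\mathcal I$, with $s>0$. Choose $m$ with $3\cdot2^{-m}\le s<6\cdot2^{-m}$, and put $l=\lfloor2^mt\rfloor-2$. The $(m,l)$ term of (13) is supported after time $t-s$. By causality, $\mathcal E_{t-s}$ does not depend on $\xi^{m,l}$.

By Lemma 2(a) and scaling, this term contributes
$$A_m2^{-m\beta_j}\big(J\Phi(2^mt-l)\,\xi^{m,l}\big)_j$$
to $(JV)_j(t)$. Since $2^mt-l\in[2,3]$, the rough coordinates of the vector in parentheses have bounded joint density and bounded support. Consequently,
$$\mathbb P(\mathcal E_{t-s}\cap\mathcal E_t)\le C\,\mathbb P(\mathcal E_{t-s})\,\big(1+|\log(s/h)|\big)^{2n}\,\frac{g(s)}s,$$
where
$$g(s)=s\prod_{j=1}^n\min(1,\delta s^{-j\alpha}).$$
The factors with $j\alpha\ge1$ equal one, because $s\le\delta$.

We have $g(h)=\delta^kh^{1-\sigma_k}=\delta^{n+1-\gamma}$. As a function of $\log s$, the function $\log g$ is piecewise linear. Its slope is $1-\sigma_j$, where $j$ is the number of factors smaller than one. For $s<h$ we have $j\le k$, and for $h<s\le\delta$ we have $j\ge k+1$.

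If $\sigma_k<1$, it follows that $g(s)\le g(h)\min(s/h,h/s)^c$. If $\sigma_k=1$, then $g$ is constant on a range of $O(\log(1/\delta))$ dyadic scales ending at $h$, and it decays geometrically outside this range. In both cases,
$$\int_0^\delta\big(1+|\log(s/h)|\big)^{2n}g(s)\,\frac{ds}s\le C\delta^{n+1-\gamma}\log^{\nu-1}(1/\delta).$$
Thus $\mathbb EZ^2\le C\delta^{n+1-\gamma}\log^{\nu-1}(1/\delta)\,\mathbb EZ$. By the Cauchy–Schwarz inequality and (14),
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{c\,\delta^\gamma}{\log^{\nu-1}(1/\delta)} .$$

This bound holds whatever the earlier blocks are. After $C\delta^{-\gamma}\log^\nu(1/\delta)$ blocks, a given target is missed with probability at most $\delta^{n+2}$. A $\delta$-net of $\mathbb T\times Q$ has $O(\delta^{-n-1})$ points, so some realization passes within $\delta$ of all of them. Fix that realization. ∎

### 4.4 The controller

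**Theorem 4.** *For each small $\varepsilon$ there is an admissible controller whose settling time is at most*
$$C\left(\varepsilon^{-1/\alpha}+\varepsilon^{-\gamma/r}\log^\nu(1/\varepsilon)\right)$$
*for every $f\in\mathcal F_*$ and $x(0)\in Q$. The same bound holds under every measurable disturbance with $|d|\le c\varepsilon$.*

*Proof.* It suffices to reach accuracy $C\varepsilon$ when $|d|\le\varepsilon$, and then to rescale $\varepsilon$. Take $V$ and $N$ from Lemma 5 with $\delta=\varepsilon^{1/r}$. Put
$$\kappa=1/\varepsilon,\qquad t_0=\lceil\varepsilon^{-1/\alpha}\rceil,\qquad t_1=t_0+N .$$
The control law is
$$u=-\ell_\kappa(x-x^{\rm ref}),\qquad x^{\rm ref}(t)=x^0(t)+JV(t-t_0)+x^1(t). \tag{15}$$
Here $x^0$ is the trajectory of Lemma 3(b) with $x^0(0)=x(0)$. The trajectory $x^1$ vanishes up to time $t_1$ and is chosen as follows.

Since $I^\alpha$ is injective, the record of $x$ on $[0,t_1]$ determines $x_{n+1}=f(t,x)+d+u$ almost everywhere. By a fixed selection rule, choose $\tilde f\in\mathcal F_*$ such that
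$$|\tilde f(t,x(t))-x_{n+1}(t)+u(t)|\le\varepsilon\quad\text{a.e. on }[0,t_1], \tag{16}$$
and choose a periodic orbit $\tilde p$ of $\tilde f$ in $Q$. Define
$$\tilde w=\sum_{j=0}^n\binom nj\tilde p_{j+1},\qquad x^1_j=G^1_j*\big(\tilde w\,\mathbf 1_{[t_1,\infty)}\big),\quad1\le j\le n+1 .$$
If no such $\tilde f$ exists, put $x^1=0$. This law is causal.

*Admissibility.* Let $f\in\mathcal F$. Both before and after the choice at $t_1$, the closed loop is a Volterra equation with a globally Lipschitz nonlinearity. It therefore has a unique global solution. By Lemmas 2, 3 and 5, all the functions $x^{\rm ref}_j$, $j\le n+1$, are bounded by $C$.

The error $y=x-x^{\rm ref}$ starts from rest and satisfies
$$y_{n+1}=-\ell_\kappa(y)+w,\qquad w=f(t,x)+d-x^{\rm ref}_{n+1}.$$
On each interval $[0,t]$, Lemma 3 gives $\sup\|y\|\le2^n\varepsilon\sup|w|$. Also $|w|\le C+nL\|y\|$. For small $\varepsilon$, it follows that
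$$|w|\le C,\qquad\|y\|\le C\varepsilon\qquad\text{at all times}. \tag{17}$$
Finally,
$$u=G^\kappa_{n+1}*w-w, \tag{18}$$
so $u$ is bounded independently of the gain $\kappa$. These bounds depend only on $n,\alpha,r,L$, and they define $U_0$.

*Identification.* Now let $f\in\mathcal F_*$. The drift $f$ itself satisfies (16), so $\tilde f$ exists. On $[t_0,t_1]$, we have $x(t)=JV(t-t_0)+O(\varepsilon)$. Since $t_0$ is an integer and $\varepsilon\le\delta$, this part of the graph of $x$ is $C\delta$-dense. On it, (16) and continuity give $|f-\tilde f|\le2\varepsilon$. By Lemma 4,
$$\sup_{\mathbb T\times Q}|f-\tilde f|\le C\varepsilon. \tag{19}$$

*Settling.* The Fourier coefficients of $\tilde w$ are those of $\tilde p_1$ multiplied by $(z_l+1)^n$. Hence $G_j^1*\tilde w=\tilde p_j$ on the whole line. For $t\ge t_1+t_0$, Lemma 3 gives $|x^1_j-\tilde p_j|+|x^0_j|\le C\varepsilon$. By (1), the completed scan contributes $O(t_0^{-2})$. Thus
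$$|x_j^{\rm ref}(t)-\tilde p_j(t)|\le C\varepsilon,\qquad1\le j\le n+1,\quad t\ge t_1+t_0 .$$

Since $\tilde p_{n+1}=\tilde f(t,\tilde p)$, estimates (17) and (19) now give $\|x-\tilde p\|+|w|\le C\varepsilon$ at these times. For $t\ge t_1+t_0+1$, it follows that $\|x(t)-x(t-1)\|\le C\varepsilon$. The variation of $G_{n+1}^\kappa$ on $(1,\infty)$ is at most $C\varepsilon$, so (17) and (18) also give $|u(t)|\le C\varepsilon$. The settling time is at most $2t_0+N+1$. ∎

This completes the proof of Theorem 1.

## 5. Illustrative Cases

### 5.1 Two-state chains

For $n=2$, formula (4) gives
$$\gamma=\begin{cases}3\alpha,&0<\alpha\le1/3,\\(5\alpha-1)/(2\alpha),&1/3\le\alpha\le1/2,\\1+\alpha,&1/2\le\alpha<1.\end{cases}$$
When $\alpha<1/2$, we have $\gamma<3/2<1/\alpha$, so the memory term absorbs the logarithm. Therefore, for every $0<\alpha<1$,
$$\tau(\varepsilon)\asymp\varepsilon^{-\max\{1/\alpha,\ (1+\alpha)/r\}}.$$

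For $r=1$, the smallest exponent is the golden ratio, attained at $\alpha=(\sqrt5-1)/2$. For $r\ge2$, not knowing the drift costs only a constant factor over the known plant of Theorem 2.

The Duffing and gyro models in [4] have $n=2$ and orders between $0.96$ and $0.98$. At $\alpha=0.98$ and $r=1$, the minimax time is of order $\varepsilon^{-1.98}$. This is a statement about the class $\mathcal F_*$, and particular models may settle sooner.

### 5.2 Longer chains

For $n=3$ and $r=1$, the two exponents meet at $\alpha=3/7$, where both equal $7/3$.

For $n=10$, $\alpha=1/4$ and $r=1$, we have $k=2$ and $\gamma=26/3$. The minimax time then lies between constant multiples of $\varepsilon^{-26/3}$ and $\varepsilon^{-26/3}\log(1/\varepsilon)$. By comparison, a trajectory of bounded speed needs order $\varepsilon^{-10}$ periods to become $\varepsilon$-dense.

## 6. Conclusion

This article determines the minimax settling-time exponent for noninvasive periodic control of an FO chain with an unknown $C^r$ drift, under sufficiently large fixed bounds on the drift, the input and the state. The exponent is $\max(1/\alpha,\gamma/r)$. No admissible deterministic controller improves it, whatever adaptation law, delay or switching it uses. Linear feedback around a reference that first scans the state space attains it.

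The matching controller uses exact state measurements and a gain of order $1/\varepsilon$, and we have not bounded the cost of computing its model. It remains open whether the logarithms for $\alpha<1/2$ are necessary, whether randomized controllers can search faster, and how measurement noise changes the exponents.
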